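# Limits to the recovery of short memory from seasonal long-memory aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a seasonal long-memory series is summed over blocks of large length $m$, its regular short-memory factor disappears from the limiting model. We determine how many aggregates are needed to recover that factor. The underlying process is stationary and Gaussian, with fractional orders $d>-1/2$ and $D>0$ and one known period $s$, where $2m\le s=O(m)$ and $m\to\infty$.

For $D<1/4$ and $s\ge 3m$, a smooth factor can be estimated uniformly consistently from $N$ aggregates if and only if $s$ and $m$ are eventually coprime and $N/(m^{2+4d}\nu^{2-4D})\to\infty$. Here $\nu$ is the least absolute value of an inverse of $s$ modulo $m$.

We also treat ARMA$(p,q)$ factors with $p+q\ge2$ and roots bounded away from the unit circle. If $m$ divides $s$, as in the framework of Chan and Tsai, the minimax rate is $m^{2(p+q-1)}/\sqrt N$ for $d\ne0$, and exponentially many aggregates are needed for $d=0$. If instead $s\equiv\pm1 \pmod m$, with $D<1/4$ and $s\ge3m$, the rate is $m^{1+2d}/\sqrt N$ for all such orders. The lower bounds hold with $d$, $D$ and the scale known, and the upper bounds hold with all three unknown.

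*Keywords:* aliasing; minimax lower bound; minimum distance estimator; modular inverse; SARFIMA model; temporal aggregation.

## 1. Introduction

Many series are recorded only as totals, although the questions asked of them concern a finer time scale. A network operator may store half-hourly counts, for example, and later wish to know how requests cluster from one second to the next. Aggregation is known to suppress such features. Tiao [11] showed that the stationary ARMA part of an ARIMA model drops out as the aggregation size $m$ grows. Tsai and Chan [14] and Man and Tiao [6] obtained the corresponding limits under long memory.

Chan and Tsai [2] extended this theory to seasonal autoregressive fractionally integrated moving-average (SARFIMA) processes whose periods are multiples of $m$. Their limiting model keeps the fractional orders and the seasonal factors, which they estimate at the rate $\sqrt N$ from $N$ aggregates. It contains no trace of the regular short-memory factor. For finite $m$ a trace may remain, so one may ask how far inference can be extended to the missing factor.

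The closest earlier work concerns identification at a fixed sampling interval. Palm and Nijman [8] and, recently, Mlikota [7] studied when an ARMA or autoregressive model is determined by its aggregates. Fractional integration is known to remove aliasing in continuous-time ARMA models; see Tsai [13] and the references there. Philippe and Viano [9] and del Barrio Castro and Rachinger [3] described how sampling and aggregation move and merge seasonal poles. We know of no earlier minimax bounds for the fine-scale short-memory factor under increasing aggregation.

This paper has two aims. The first is to find the exact cost of recovery when $m$ divides the period $s$. In the stationary Gaussian model of Section 2, a general smooth factor cannot then be recovered from any amount of data. An ARMA$(p,q)$ factor with $p+q\ge2$ can be recovered, for $d\neq0$, exactly when $N\gg m^{4(p+q-1)}$.

The second aim is to show that divisibility is responsible for this cost. For $0<D<1/4$ and $3m\le s=O(m)$, we find the sharp sample size for a smooth factor for every residue of $s$ modulo $m$. Changing the period from $mz$ to $mz+1$ leaves the limiting model unchanged, yet every smooth factor becomes recoverable once $N\gg m^{2+4d}$.

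The mechanism is that of a vernier scale. Seasonal dependence links times $ns$ apart, and aggregates are spaced $jm$ apart. The covariance at lag $j$ therefore probes the fine scale at the lags $jm-ns$. The same use of Bézout's identity underlies the coprime samplers of Vaidyanathan and Pal [16]. Here there is only one sampler, and the process itself supplies the second lattice.

Section 2 describes the model. Section 3 gives the lower bounds, and Section 4 gives an estimator that attains them. Section 5 concludes. Proofs are in the Appendix.

## 2. Seasonal long-memory models with an unknown short-memory factor

Write $x=x(\lambda)=4\sin^2(\lambda/2)$ and $\hat w(n)=(2\pi)^{-1}\int_{-\pi}^{\pi}w(\lambda)e^{-\mathrm in\lambda}\,d\lambda$, and let $\|\cdot\|$ be the supremum norm. Let $\{Y_t\}$ be a zero-mean stationary Gaussian process with spectral density

$$
\frac{\sigma^2}{2\pi}\,x(\lambda)^{-d}\,x(s\lambda)^{-D}\,g(\lambda),\qquad g(0)=1. \tag{1}
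$$

The integer $s$ is known and $\sigma>0$. The pair $\xi=(d,D)$ lies in a compact convex set

$$
\Xi\subset\{d>-1/2,\ 0<D<1/2,\ d+D<1/2\}.
$$

We consider two classes for the short-memory factor $g$.

- **The smooth class $\mathcal S$.** Fix an integer $M\ge2$ and a number $L>1$. The class consists of the even $2\pi$-periodic $C^M$ functions with $g(0)=1$, $g\ge1/L$ and $\|g^{(i)}\|\le L$ for $0\le i\le M$.
- **The ARMA class $\mathcal A$.** Fix $\rho>1$ and orders $p,q$ with $k=p+q\ge1$. The class consists of the functions $g\propto|\theta(e^{\mathrm i\lambda})/\phi(e^{\mathrm i\lambda})|^2$ with $g(0)=1$. Here $\phi$ and $\theta$ are real polynomials of degrees at most $p$ and $q$, with no zeros of modulus at most $\rho$.

For $g\in\mathcal A$, (1) is the SARFIMA$(p,d,q)\times(0,D,0)_s$ model.

Since $(1-a\zeta)(1-a/\zeta)=(1-a)^2+a(2-\zeta-1/\zeta)$, the members of $\mathcal A$ are exactly the ratios $P(x)/Q(x)$ of the following kind. The polynomials $P,Q$ are real, have degrees at most $q,p$, satisfy $P(0)=Q(0)=1$, and do not vanish at $2-\zeta-1/\zeta$ for $1/\rho\le|\zeta|\le\rho$. Uniformly over $\mathcal A$, they have bounded coefficients and are bounded away from zero on $[0,4]$. In particular, $\mathcal A\subset\mathcal S$ for a suitable $L$.

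For non-integer $a<1/2$, the Fourier coefficients of $x^{-a}$ are

$$
\gamma_a(n)=\frac{\Gamma(1-2a)\,\Gamma(|n|+a)}{\Gamma(a)\Gamma(1-a)\Gamma(|n|+1-a)}\sim C_a|n|^{2a-1},\qquad C_a\ne0. \tag{2}
$$

See Hosking [4]; the formula extends to $a\le-1/2$ by analyticity. By Stirling's formula, uniformly on $\Xi$,

$$
\gamma_D(n)\asymp(1+|n|)^{2D-1},\qquad \partial_D\log\gamma_D(n)=2\log(1+|n|)+O(1). \tag{3}
$$

## 3. Lower bounds for aggregates of SARFIMA models

We observe $X_T=\sum_{t=m(T-1)+1}^{mT}Y_t$ for $T=1,\dots,N$. Throughout, $m\ge2$, $2m\le s\le Zm$ and $N\ge2Z$, for a fixed number $Z$. The true $\xi$ is fixed. The positive constants $c,C,m_0$ may depend on $\xi$, $\Xi$, $Z$ and the class, but not on $m,s,N,\sigma$ or $g$.

Put $\tau=\sigma^2m^{1+2d}$ and $\lambda_l=(\omega+2\pi l)/m$. By the usual folding formula, $\{X_T\}$ has spectral density $(\tau/2\pi)\,x(\omega)H_g(\omega)$, where

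$$
H_u(\omega)=m^{-2-2d}\sum_{l \bmod m}x(\lambda_l)^{-1-d}\,x(s\lambda_l)^{-D}\,u(\lambda_l). \tag{4}
$$

For $\mathcal G=\mathcal S$ or $\mathcal A$, define the minimax risk

$$
\underline R(\mathcal G)=\inf_{\check g}\ \sup_{g\in\mathcal G}\ E\|\check g-g\|.
$$

The infimum is over all estimators based on $X_1,\dots,X_N$, including those that use the true $\sigma$, $d$ and $D$. Finally, let

$$
\nu=\min\{n\ge1:\ ns\equiv\pm1 \ (\mathrm{mod}\ m)\},\qquad \kappa=\max(1+2d,\ 2k-2).
$$

If $\gcd(s,m)=1$, then $1\le\nu\le m/2$. Otherwise we set $\nu=\infty$.

**Theorem 1.**

(a) *If $D<1/4$, then*
$$\underline R(\mathcal S)\ge c\min\{1,\ m^{1+2d}\nu^{1-2D}N^{-1/2}\}.$$
*If $\gcd(s,m)>1$, then, for any $D$, two members of $\mathcal S$ at distance at least $c$ give $\{X_T\}$ the same law.*

(b) *If $D<1/4$ and $k\ge2$, then $\underline R(\mathcal A)\ge c\min\{1,\ m^{1+2d}N^{-1/2}\}$.*

(c) *If $m$ divides $s$ and $d\ne0$, then $\underline R(\mathcal A)\ge c\min\{1,\ m^{\kappa}N^{-1/2}\}$.*

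(d) *If $m$ divides $s$, $d=0$ and $k\ge2$, then $\underline R(\mathcal A)\ge c\min\{1,\ \rho^{m}N^{-1/2}\}$.*

**Remark 1.** When $m$ divides $s$, the factor $g$ reaches the aggregates in two ways. The integral of $x^{-1-d}(g-1)$ enters at order $m^{-1-2d}$. The $l$th Taylor coefficient of $g$ in $x$ enters at order $m^{-2l}$. Determining $k$ parameters takes the integral and $k-1$ coefficients, which explains $\kappa$. The Taylor coefficients are carried by the fractional singularity of $x^{-d}$, and they are lost when $d=0$.

**Remark 2.** Parts (c) and (d) are proved by bounding a ratio of spectral densities, in which every function of $m\lambda$ cancels. They therefore also hold for the full stationary Gaussian model of [2], with several periods and seasonal ARMA factors.

## 4. Minimum distance estimator and its large sample properties

We match sample autocovariances to theoretical ones, as Tieslau, Schmidt and Baillie [12] did with autocorrelations. What matters here is the choice of lags.

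- If $\gcd(s,m)=1$, let $b=1$, and let $\mu$ be a positive integer with $\mu m-\nu s=\pm1$.
- If $s=mz$ for an integer $z$, let $b=z$ and $\mu=1$.

Set $U_T=X_T-X_{T-b}$. Its autocovariance sequence is $\tau r_{\xi,g}$, where $r_{\xi,u}$ denotes the sequence of Fourier coefficients of $x(b\omega)x(\omega)H_u(\omega)$. With empty sums equal to zero, define

$$
\tilde r(j)=\frac1{N-b}\sum_{T=b+1}^{N-j}U_TU_{T+j},\qquad 
\|r\|_*^2=\sum_{j\ge0}\frac{r(j)^2+r(j\mu)^2}{(1+j)^2}.
$$

Let $(\tilde\tau,\tilde\xi,\tilde g)$ minimize $\|\tilde r-\tau_1r_{\xi_1,g_1}\|_*$ over $(0,\infty)\times\Xi\times\mathcal G$, to within $\tilde r(0)/N$. A measurable choice is obtained by searching a countable set of parameters with dense image. Write

$$
\overline R(\mathcal G)=\sup_{\sigma>0,\ g\in\mathcal G}E\|\tilde g-g\|.
$$

**Theorem 2.**

(a) *Let $D<1/4$, $s\ge3m$ and $\gcd(s,m)=1$. If $m\to\infty$ and $N/(m^{2+4d}\nu^{2-4D})\to\infty$, then $\overline R(\mathcal S)\to0$.*

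(b) *Let $D<1/4$, $s\ge3m$ and $\gcd(s,m)=1$. For $m\ge m_0$,*
$$\overline R(\mathcal A)\le C\min\{1,\ m^{1+2d}\nu^{1-2D}N^{-1/2}\}.$$

(c) *Let $m$ divide $s$ and let $d\ne0$. For $m\ge m_0$,*
$$\overline R(\mathcal A)\le C\min\{1,\ m^{\kappa}N^{-1/2}\}.$$

**Remark 3.** Parts (a) of the two theorems give a necessary and sufficient condition. For $D<1/4$, $s\ge3m$ and $m\to\infty$,

$$
\underline R(\mathcal S)\to0\quad\Longleftrightarrow\quad \frac{N}{m^{2+4d}\,\nu^{2-4D}}\to\infty .
$$

Parts (c) give the minimax rate when $m$ divides $s$ and $d\neq0$. Parts (b) give it when $s\equiv\pm1\pmod m$, $s\ge3m$, $D<1/4$ and $k\ge2$, and they show that no other residue does better. In all three cases, not knowing $(\sigma,d,D)$ leaves the threshold or rate unchanged.

**Remark 4.** Fix an integer $z\ge3$, and let $D<1/4$. A smooth factor can be recovered under the following conditions.

| Period | $\nu$ | Necessary and sufficient sample size |
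|---|---|---|
| $s=mz$ | $\infty$ | none suffices |
| $s=mz+1$ | $1$ | $N\gg m^{2+4d}$ |
| $s=mz+2$, $m$ odd | $(m-1)/2$ | $N\gg m^{4+4d-4D}$ |

By Lemma 3 below, the differenced aggregates have the same limiting autocorrelations in all three cases, namely those given by the model of [2]. The limiting model thus does not reveal how much information the aggregates retain.

## 5. Concluding remarks

Under the conditions above, the recovery of short memory depends on the arithmetic of $s$ and $m$. The customary choice of an aggregation size that divides the period is the worst one for a smooth factor, and a divisor of $s\pm1$ is the best. For an ARMA$(2,2)$ factor with $d\ne0$, the two choices require $N\gg m^{12}$ and $N\gg m^{2+4d}$, respectively. Favourable pairs do occur in practice: weekly totals of daily data with $s=365$ have $\nu=1$.

We have not determined the threshold for coprime $s$ and $m$ when $D\ge1/4$, or the minimax rate over $\mathcal A$ for general $\nu$. Non-stationary and non-Gaussian processes are also left for future work.

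## Appendix: Proofs

### A.1. Two preliminary lemmas

Part (c) of the first lemma is a uniform version of a known type of expansion; see Lieberman and Phillips [5].

**Lemma 1.** *Let $u$ be the difference of two members of $\mathcal A$, let $u_l$ be its $l$th Taylor coefficient in $x$, and let $w=x^{-1-d}u$. Then:*

(a) $\|u''\|\le C\|u\|$.

(b) $\|u\|\le C\big(|\hat w(0)|+\sum_{l=1}^{k-1}|u_l|\big)$.

(c) *For $d\ne0$ and $n\ne0$,*
$$\hat w(n)=\sum_{l=1}^{k-1}u_l\,\gamma_{d+1-l}(n)+O\big(\|u\|\,|n|^{1+2d-2k}\big).$$

*Proof.* We have $u=V(x)/\{Q_0(x)Q_1(x)\}$ with $V=\sum_{l=1}^kV_lx^l$. Norms on polynomials of degree at most $k$ are equivalent, so $\|u\|\asymp\max_l|V_l|$. This gives (a).

Since $V=uQ_0Q_1$, the coefficients $V_1,\dots,V_{k-1}$ are bounded by $C\sum_{l<k}|u_l|$. Moreover,

$$
\hat w(0)=\sum_{l=1}^kV_l\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\frac{x^{l-1-d}}{Q_0Q_1}\,d\lambda,
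$$

and each integral lies in $[c,C]$. Solving for $V_k$ gives (b).

For (c), write $u=\sum_{l=1}^{2k}u_lx^l+x^{2k+1}v$. Here $u_l=O(\|u\|)$, and $vQ_0Q_1$ is a polynomial in $x$ of bounded degree with coefficients $O(\|u\|)$. By (2), the $l$th term contributes $u_l\gamma_{d+1-l}(n)=O(\|u\||n|^{1+2d-2l})$ to $\hat w(n)$. The remainder $x^{2k-d}v$ has $2k$ continuous derivatives in $\lambda$, all $O(\|u\|)$. It therefore contributes $O(\|u\||n|^{-2k})$. ∎

For $g\in\mathcal S$ and $|\omega|\le\pi$, the term $l=0$ of (4) gives

$$
H_g(\omega)\ge c\,|\omega|^{-2-2d}\,x(s\omega/m)^{-D},\quad\text{and hence}\quad H_g(\omega)\ge c. \tag{5}
$$

The next lemma is Le Cam's two-point method; see Tsybakov [15, Chapter 2].

**Lemma 2.** *Let $a>0$, and let $\alpha_0>0$ be a constant. Suppose that for each $\alpha\in(0,\alpha_0]$ there are $g_0,g_1\in\mathcal G$ such that $u=g_1-g_0$ has $\|u\|\ge c\alpha$ and satisfies one of*

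$$
\text{(i)}\ \ \|H_u\|_{L^2}\le C\alpha/a,\qquad\qquad \text{(ii)}\ \ |H_u|\le (C\alpha/a)\min(H_{g_0},H_{g_1})\ \text{ a.e.}
$$

*Then $\underline R(\mathcal G)\ge c\min\{1,aN^{-1/2}\}$.*

*Proof.* We may take $\tau=1$. Let $\Sigma_0,\Sigma_1$ be the covariance matrices of the sample, and let $\Delta=\Sigma_1-\Sigma_0$. The sum of the two Kullback–Leibler divergences is $J=\frac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)$.

Under (ii), each eigenvalue $e$ of $\Sigma_0^{-1}\Sigma_1$ has both $|e-1|$ and $|1-1/e|$ at most $C\alpha/a$. Hence $J=\frac12\sum(e-1)(1-1/e)\le CN\alpha^2/a^2$.

Under (i), let $F$ be the $(N+1)\times N$ matrix that multiplies a polynomial in $e^{\mathrm i\omega}$ by $1-e^{\mathrm i\omega}$. Then $\Delta=F^\top WF$, where $W$ is the Toeplitz matrix of order $N+1$ with entries $\hat H_u(j-j')$. By (5), $\Sigma_i\ge cF^\top F$. Since $F(F^\top F)^{-1}F^\top$ is a projection, it follows that $F\Sigma_i^{-1}F^\top\le c^{-1}I$. Therefore

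$$
J\le C\operatorname{tr}W^2\le C(N+1)\|H_u\|_{L^2}^2\le CN\alpha^2/a^2 .
$$

Take $\alpha$ to be a small multiple of $\min\{1,aN^{-1/2}\}$, so that $J\le1/2$. By Pinsker's inequality, the two densities $f_0,f_1$ of the sample satisfy $\int\min(f_0,f_1)\ge1/2$. For any estimator, the two risks sum to at least $\|u\|\int\min(f_0,f_1)\ge\|u\|/2$. ∎

### A.2. Proof of Theorem 1

**Part (a).** Let $\nu_h=\inf\{|n|:n\in\mathbb Z,\ ns\equiv h \ (\mathrm{mod}\ m)\}$. Then $\nu_{-h}=\nu_h$ and $\nu=\nu_1\le\nu_h+\nu_{h+1}$. So for $i=1,\dots,M+1$ we can choose $h_i\in\{2i-1,2i\}$ with $\nu_{h_i}\ge\nu/2$.

Choose a non-zero vector $(a_i)$, depending only on $(h_i)$, with $\sum_ia_ih_i^{2l}=0$ for $0\le l<M$. Then $w=\sum_ia_i\cos(h_i\lambda)$ vanishes to order $2M$ at zero. Hence $v=x^{1+d}w$ is $C^M$, and $v(0)=0$. At most $2^{M+1}$ functions $v$ can arise. Consequently $g_0=1$ and $g_1=1+\alpha v$ lie in $\mathcal S$ for $\alpha\le\alpha_0$, and $u=\alpha v$ has $\|u\|\ge c\alpha$.

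From (4),

$$
\hat H_u(j)=\alpha\, m^{-1-2d}\sum_n\gamma_D(n)\,\hat w(jm-ns).
$$

If $\nu=\infty$, no $\pm h_i$ has the form $jm-ns$. Then $H_u=0$ and the two laws coincide.

Otherwise, fix $h\in\{\pm h_i\}$. The integers $n$ for which $jm-ns=h$ is solvable form one residue class modulo $m$. Each of them determines $j$, and each has $|n|\ge\nu/2$. As $D<1/4$ and $\nu\le m$, the sum of $\gamma_D(n)^2$ over this class is at most

$$
C\Big(\nu^{4D-2}+\sum_{i\ge1}(im)^{4D-2}\Big)\le C\nu^{4D-2}.
$$

By Parseval's identity, $\|H_u\|_{L^2}\le C\alpha m^{-1-2d}\nu^{2D-1}$. Lemma 2(i) now applies.

**Perturbations within $\mathcal A$.** Fix $g_0=P_0/Q_0\in\mathcal A$ with $P_0,Q_0$ coprime and of exact degrees $q,p$. Consider polynomials $\dot P,\dot Q$ that vanish at zero and have degrees at most $q,p$. The linear map $(\dot P,\dot Q)\mapsto\dot PQ_0-P_0\dot Q$ is injective: in its kernel, $\dot P$ is a constant multiple of $P_0$ and vanishes at zero.

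Counting dimensions, every polynomial $V$ of degree at most $k$ with $V(0)=0$ is an image. With $Q_1=Q_0+\alpha\dot Q$ and $g_1=(P_0+\alpha\dot P)/Q_1$, we obtain

$$
u=g_1-g_0=\frac{\alpha V}{Q_0Q_1}.
$$

The condition on the zeros in Section 2 is open. Hence $g_1\in\mathcal A$ for small $\alpha$, uniformly over bounded sets of $V$. In the rest of this proof, $w=x^{-1-d}u$.

**Part (b).** Take $V=x^k$, so that $|w|\le C\alpha$. The function $m^{1+2d}H_u$ is the average of $w(\lambda_l)x(s\lambda_l)^{-D}$ over $l$. By Jensen's inequality, $\|H_u\|_{L^2}\le C\alpha m^{-1-2d}\|x^{-D}\|_{L^2}$, and Lemma 2(i) applies.

**Parts (c) and (d).** For $s=mz$,

$$
H_u(\omega)=x(z\omega)^{-D}\chi_m(\omega),\qquad \chi_m(\omega)=m^{-2-2d}\sum_{l\bmod m}w(\lambda_l),\qquad \hat\chi_m(j)=m^{-1-2d}\hat w(jm). \tag{6}
$$

By (5), condition (ii) of Lemma 2 holds if $|\chi_m(\omega)|\le(C\alpha/a)|\omega|^{-2-2d}$ for almost all $|\omega|\le\pi$.

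If $k=1$, take $V=x$. Then $|w(\lambda)|\le C\alpha|\lambda|^{-2d}$ on $[-\pi,\pi]$, so

$$|\chi_m(\omega)|\le C\alpha\big(m^{-2}|\omega|^{-2d}+m^{-1-2d}\big).$$

We may take $a=m^{1+2d}$.

If $k\ge2$, take $V=x^{k-1}(1-\beta x)$. The quantity

$$
\frac{\hat w(0)}{\alpha}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{x^{k-2-d}(1-\beta x)}{Q_0Q_1}\,d\lambda
$$

extends continuously to $\alpha=0$. There it is positive at $\beta=0$ and negative at some fixed $\bar\beta>0$. For each small $\alpha$, we can therefore choose $\beta\in(0,\bar\beta)$ with $\hat w(0)=0$. Also $u_l=0$ for $l<k-1$, $u_{k-1}=\alpha$, and $\|u\|\asymp\alpha$.

For $d\ne0$, Lemma 1(c) gives, almost everywhere,

$$
\chi_m(\omega)=2\alpha m^{-1-2d}\sum_{j\ge1}\gamma_{d+2-k}(jm)\cos(j\omega)+O(\alpha m^{-2k}).
$$

If $k\ge3$, the series converges absolutely and is $O(m^{3+2d-2k})$. If $k=2$, the sequence $\gamma_d(n)$, $n\ge1$, tends monotonically to zero, because successive ratios equal $(n+d)/(n+1-d)\in(0,1)$. Abel summation then bounds the series by $Cm^{2d-1}/|\omega|$. In both cases,

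$$|\chi_m(\omega)|\le C\alpha m^{2-2k}|\omega|^{-1}\le C\alpha m^{2-2k}|\omega|^{-2-2d},$$

which proves (c).

For $d=0$, the function $w$ is rational in $\zeta=e^{\mathrm i\lambda}$. It has no poles on $1/\rho\le|\zeta|\le\rho$ and is $O(\alpha)$ there. Thus $|\hat w(n)|\le C\alpha\rho^{-|n|}$. Since $\hat w(0)=0$, we get $|\chi_m|\le C\alpha\rho^{-m}$, which proves (d). ∎

### A.3. Separating the long-memory parameters

In this subsection $b$ is any fixed positive integer. For integer $t$, define

$$
K_{d,u}(t)=\frac{m^{-1-2d}}{2\pi}\int_{-\pi}^{\pi}e^{\mathrm it\lambda}\,x(bm\lambda)\,x(m\lambda)\,x(\lambda)^{-1-d}u(\lambda)\,d\lambda .
$$

For real $z\ge2$ and real $t$, put

$$
\psi^*(y)=x(by)x(y)|y|^{-2-2d},\qquad K_d^*(t)=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm ity}\psi^*(y)\,dy,
$$

$$
H^*_\xi(\omega)=\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-2-2d}\,x\big(z(\omega+2\pi l)\big)^{-D}.
$$

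Let $r_\xi^*$ be the sequence of Fourier coefficients of $x(b\omega)x(\omega)H_\xi^*(\omega)$. For integer $z$, the function $xH^*_\xi$ is proportional to the limiting spectral density of [2].

**Lemma 3.**

(a) *Uniformly over $\Xi$ and $g\in\mathcal S$, and for any difference $u$ of two members of $\mathcal S$,*

$$
|K_{d,g}(t)|+|\partial_dK_{d,g}(t)|\le \frac{C}{(1+|t|/m)^{2}},\qquad |K_{d,u}(t)|\le\frac{C\,m^{-1-2d}\|u''\|}{(1+|t|/m)^{2}} . \tag{7}
$$

*Moreover,*

$$
r_{\xi,g}(j)=\sum_n\gamma_D(n)K_{d,g}(jm-ns),\qquad |r_{\xi,g}(j)|\le C(1+|j|)^{2D-1}. \tag{8}
$$

(b) *Let $m\to\infty$, $s/m\to z$ and $\xi_m\to\xi$, for any $\xi\in\Xi$, and let $g_m\in\mathcal S$. Then $K_{d_m,g_m}(t)\to K^*_d(t_0)$ whenever $t/m\to t_0$. For each $j$, $r_{\xi_m,g_m}(j)\to r^*_\xi(j)$, and the gradients in $\xi$ also converge.*

*Proof.* Substituting $y=m\lambda$ gives $K_{d,g}(t)=(2\pi)^{-1}\int_{-m\pi}^{m\pi}e^{\mathrm ity/m}\psi(y)\,dy$, where

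$$
\psi(y)=x(by)\,x(y)\,\{m^2x(y/m)\}^{-1-d}g(y/m).
$$

For $i\le2$, the $i$th derivative of $x(by)x(y)$ is $O(\min(1,|y|)^{4-i})$. That of the remaining factor is $O(|y|^{-2-2d-i})$. Hence $|\psi^{(i)}|\le C|y|^{2-2d-i}$ for $|y|\le1$, and $|\psi^{(i)}|\le C|y|^{-2-2d}$ for $1\le|y|\le m\pi$. Differentiating in $d$ multiplies these bounds by $1+|\log|y||$.

All these bounds are integrable, $\psi$ has period $2\pi m$, and $\psi'$ is absolutely continuous. A direct estimate and two integrations by parts give the first bound in (7).

For $u$, we have $u(0)=u'(0)=0$. So the $i$th derivative of $u(y/m)$ is $O(\|u''\|m^{-2}|y|^{2-i})$, and $|\psi^{(i)}|\le C\|u''\|m^{-2}|y|^{-2d}$. The integral of this bound is $O(\|u''\|m^{-1-2d})$, which gives the second bound in (7).

The sequence $K_{d,g}$ is summable. Integrating its Fourier series term by term against $e^{\mathrm ijm\lambda}x(s\lambda)^{-D}$ gives the identity in (8). By (3),

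$$\gamma_D(n)\le C(1+|j|)^{2D-1}(1+|j-ns/m|)^{1-2D}.$$

Together with (7) and $D>0$, this gives the bound in (8).

For (b), $\psi\to\psi^*$ pointwise, and likewise for the derivatives in $d$. Apply dominated convergence, first to the integral and then to the series (8) and its derivatives. The limit of the series is $\sum_n\gamma_D(n)K_d^*(j-nz)$. By Poisson summation, this equals

$$(2\pi)^{-1}\int_{\mathbb R} e^{\mathrm ijy}\psi^*(y)x(zy)^{-D}dy=r^*_\xi(j).\qquad∎$$

Let $I_\delta=[2\pi/z-\delta,\ 2\pi/z+\delta]$. Call a $2\pi$-periodic function $\eta$ *tame* if it is integrable over a period and $\int_{I_\delta}|\eta|=O(\delta^{1-2D})$ as $\delta\to0$.

**Lemma 4.**

(a) *If $\tau_1H^*_{\xi_1}=H^*_\xi$ a.e., with $\tau_1\ge0$ and $\xi_1=(d_1,D_1)\in\Xi$, then $\tau_1=1$ and $\xi_1=\xi$.*

(b) *If $a_0H_\xi^*+a_1\partial_dH_\xi^*+a_2\partial_DH_\xi^*$ is tame, then $a_0=a_1=a_2=0$.*

*Proof.* The integral of $x(zy)^{-D}$ over any interval of length $2\delta$ is $O(\delta^{1-2D})$, and over $I_\delta$ it has exactly this order. Hence

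$$\int_{I_\delta}H^*_\xi\asymp\delta^{1-2D},\qquad \int_{I_\delta}|\partial_dH_\xi^*|=O(\delta^{1-2D}).$$

Since $x\le4$, the function $\partial_DH^*_\xi+H^*_\xi\log4$ is a sum of non-negative terms. Its term $l=0$ has integral of order $\delta^{1-2D}\log(1/\delta)$ over $I_\delta$. These facts give $\tau_1>0$ and $D_1=D$ in (a), and $a_2=0$ in (b).

Near $\omega=0$, the terms with $l\ne0$ have an integrable sum. So the term $l=0$ must be integrable there too. In the two cases it equals $x(z\omega)^{-D}$ times

$$
\tau_1|\omega|^{-2-2d_1}-|\omega|^{-2-2d}\qquad\text{or}\qquad|\omega|^{-2-2d}(a_0-2a_1\log|\omega|).
$$

As $d,d_1>-1/2$, neither is integrable unless it vanishes identically. ∎

**Lemma 5.** *Consider a sequence along which $m\to\infty$, $s/m\to z$ and $0<\varepsilon\to0$. Let $g_0,g_1\in\mathcal S$, $\tau_1>0$ and $\xi_1\in\Xi$ vary along it, and put $u=g_1-g_0$. Suppose that there is a tame $\eta$ such that, for each $j$:*

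(i) *$r_{\xi,u}(j)/\varepsilon$ converges to the $j$th Fourier coefficient of $x(b\omega)x(\omega)\eta(\omega)$;*

(ii) $\tau_1r_{\xi_1,g_1}(j)-r_{\xi,g_0}(j)=o(\varepsilon)$.

*Then $\eta=0$ a.e., and $\delta:=|\tau_1-1|+|d_1-d|+|D_1-D|=o(\varepsilon)$.*

*Proof.* By Lemma 3(b) and compactness, $r_{\xi_1,g_1}(0)$ is bounded away from zero. So (ii) shows that $\tau_1$ is bounded. Every limit point of $(\tau_1,\xi_1)$ satisfies the hypothesis of Lemma 4(a), and hence $\delta\to0$.

By the mean value theorem and Lemma 3(b), the left side of (ii) equals

$$
(\tau_1-1)\,r^*_\xi(j)+(\xi_1-\xi)\cdot\nabla r_\xi^*(j)+o(\delta)+r_{\xi,u}(j).
$$

Let $(a_0,a_1,a_2,a_3)$ be any limit point of $(\tau_1-1,\ d_1-d,\ D_1-D,\ \varepsilon)/(\delta+\varepsilon)$. Then $\sum|a_i|=1$. Dividing (ii) by $\delta+\varepsilon$ and using the uniqueness of Fourier coefficients gives

$$
a_0H^*_\xi+a_1\partial_dH_\xi^*+a_2\partial_DH_\xi^*=-a_3\eta\quad\text{a.e.}
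$$

By Lemma 4(b), $a_0=a_1=a_2=0$. Therefore $a_3=1$ and $\eta=0$. Since the limit point was arbitrary, $\delta=o(\varepsilon)$. ∎

### A.4. Two stability inequalities

**Proposition 1.** *Let $D<1/4$, $s\ge3m$ and $\gcd(s,m)=1$. For each $A>0$ there are $c_A>0$ and $m_A$ such that, for $m\ge m_A$,*

$$
\|\tau_1r_{\xi_1,g_1}-r_{\xi,g_0}\|_*\ \ge\ c_A\,m^{-1-2d}\nu^{2D-1}\|u\|
$$

*whenever $\tau_1>0$, $\xi_1\in\Xi$, $g_0,g_1\in\mathcal S$, and $u=g_1-g_0$ satisfies $\|u''\|\le A\|u\|$.*

*Proof.* Suppose not. Then there is a sequence with $m\to\infty$, $\varepsilon:=m^{-1-2d}\|u\|>0$ and

$$
\|\tau_1r_{\xi_1,g_1}-r_{\xi,g_0}\|_*=o(\varepsilon\,\nu^{2D-1}). \tag{9}
$$

Pass to a subsequence on which $s/m\to z$ and $\nu$ is either bounded or tends to infinity. By the Arzelà–Ascoli theorem, we may also assume that $u/\|u\|$ converges uniformly to a function of norm one.

The functions $w_m=x^{-1-d}u/\|u\|$ satisfy $|w_m(\lambda)|\le C|\lambda|^{-2d}$ on $[-\pi,\pi]$. They therefore converge in $L^1$ to an even function $w\ne0$. We show that all Fourier coefficients of $w$ vanish.

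*Step 1: fixed lags.* By (4),

$$
H_u(\omega)/\varepsilon=\frac1m\sum_l w_m(\lambda_l)\,x(s\lambda_l)^{-D},
$$

where we take $|\omega|\le\pi$ and $|\lambda_l|\le\pi$. Since $d+D<1/2$, the term $l=0$ has $L^1$ norm $O(m^{2d-1})$, which tends to zero. Every other term is bounded by $Cm^{2d-1}|l|^{-2d}x(s\lambda_l)^{-D}$, and $m^{2d-1}\sum_{1\le|l|\le m}|l|^{-2d}\le C$.

The sum over $l\neq0$ is thus bounded in $L^2$. The integral of its modulus over any interval $I\subset[-\pi,\pi]$ is at most $C|I|^{1-2D}$. Along a subsequence it converges weakly in $L^2$ to some $\eta$, which inherits this bound and is therefore tame. By (9) and Lemma 5,

$$
\eta=0,\qquad \delta=o(\varepsilon). \tag{10}
$$

Choose conjugate exponents $p_1,p_2\in(1,\infty)$ with $2Dp_1<1$ and $2dp_2<1$. Then $w_m\to w$ in $L^{p_2}$. The functions $x(s\,\cdot)^{-D}$ are bounded in $L^{p_1}$, and their Fourier coefficients converge to those of the constant $\gamma_D(0)$. So they converge weakly to that constant. Hence

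$$
0=\hat\eta(0)=\lim\frac1{2\pi}\int_{-\pi}^{\pi} w_m(\lambda)\,x(s\lambda)^{-D}d\lambda=\gamma_D(0)\,\hat w(0),
$$

and $\hat w(0)=0$.

*Step 2: multiples of $\mu$.* Fix $h\ge1$; constants may now depend on $h$. Since $h\mu m-h\nu s=\pm h$, equation (8) gives

$$
\Psi(\xi,g):=\frac{r_{\xi,g}(h\mu)}{\gamma_D(h\nu)}=\sum_iG_i\,K_{d,g}(is\pm h),\qquad G_i=\frac{\gamma_D(h\nu-i)}{\gamma_D(h\nu)} .
$$

By (3),

$$G_i\le C(1+|i|)^{1-2D},\qquad |\partial_D\log G_i|\le C+2\log(1+|i|).$$

With (7), this shows that $\Psi(\cdot,g_1)$ and its gradient are uniformly bounded on $\Xi$. It also supplies the summable bound $C(1+|i|)^{-1-2D}$ for the two passages to the limit below.

Since $b=1$,

$$
K_{d,u}(t)/\varepsilon=6\hat w_m(t)-4\hat w_m(t+m)-4\hat w_m(t-m)+\hat w_m(t+2m)+\hat w_m(t-2m).
$$

Take $t=is\pm h$. As $s\ge3m$, every argument on the right tends to infinity in modulus, except the first when $i=0$. The Riemann–Lebesgue lemma and $G_0=1$ give

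$$
\Psi(\xi,u)/\varepsilon\to6\hat w(h). \tag{11}
$$

By (3), $\gamma_{D_1}(h\nu)/\gamma_D(h\nu)=\nu^{2(D_1-D)}\{1+O(\delta)\}$. Here $\nu^{2(D_1-D)}\to1$, because $\nu\le m$ and $\delta=o(m^{-1-2d})$. Now evaluate (9) at lag $h\mu$ and divide by $\gamma_D(h\nu)\asymp\nu^{2D-1}$:

$$
\begin{aligned}
o(\varepsilon)&=\tau_1\frac{\gamma_{D_1}(h\nu)}{\gamma_D(h\nu)}\Psi(\xi_1,g_1)-\Psi(\xi,g_1)+\Psi(\xi,u)\\
&=\big(\nu^{2(D_1-D)}-1\big)\Psi(\xi,g_1)+O(\delta)+\Psi(\xi,u).
\end{aligned}
$$

Put $\Lambda=(\nu^{2(D_1-D)}-1)/\varepsilon$, which does not depend on $h$. By (10) and (11),

$$
\Lambda\,\Psi(\xi,g_1)\to-6\hat w(h). \tag{12}
$$

If $\nu$ is bounded, then $\Lambda\to0$ by (10), and so $\hat w(h)=0$.

If $\nu\to\infty$, then $G_i\to1$ for each $i$. By Lemma 3(b) and Poisson summation,

$$
\Psi(\xi,g_1)\to\sum_iK_d^*(iz)=\frac1z\sum_l\psi^*(2\pi l/z)>0 .
$$

This limit does not depend on $h$ either. So (12) shows that $\hat w(h)$ has the same value for all $h\ge1$. By the Riemann–Lebesgue lemma, that value is zero.

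In both cases $w=0$, which is a contradiction. ∎

**Proposition 2.** *Let $m$ divide $s$ and let $d\ne0$. For $m\ge m_0$ and all $\tau_1>0$, $\xi_1\in\Xi$ and $g_0,g_1\in\mathcal A$,*

$$
\|\tau_1r_{\xi_1,g_1}-r_{\xi,g_0}\|_*\ge c\,m^{-\kappa}\|g_1-g_0\| .
$$

*Proof.* With $u=g_1-g_0$ and the notation of Lemma 1, put

$$
\varepsilon=m^{-1-2d}|\hat w(0)|+\sum_{l=1}^{k-1}m^{-2l}|u_l|.
$$

By Lemma 1(b), $\varepsilon\ge cm^{-\kappa}\|u\|$. If the proposition fails, there is a sequence with $m\to\infty$, $z=s/m$ constant and $u\ne0$ along which condition (ii) of Lemma 5 holds. Passing to a subsequence, we may assume that

$$
m^{-1-2d}\hat w(0)/\varepsilon\to\beta_0,\qquad m^{-2l}u_l/\varepsilon\to\beta_l\quad(1\le l<k),\qquad\sum_{l=0}^{k-1}|\beta_l|=1 .
$$

Take $\chi_m$ from (6) and apply Lemma 1(c). The remainder contributes $O(m^{\kappa-2k})=o(1)$ to $\hat\chi_m(j)/\varepsilon$, uniformly in $j\neq0$. So these coefficients are uniformly bounded and converge to those of

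$$
\chi(\omega)=\beta_0+2\sum_{l=1}^{k-1}\beta_l\,C_{d+1-l}\sum_{j\ge1}j^{1+2d-2l}\cos(j\omega).
$$

The inner series converges absolutely unless $l=1$ and $d>0$. In that case it is the Fourier series of a function that is $O(|\omega|^{-2d})$ on $[-\pi,\pi]$; see Zygmund [17, Chapter V]. Hence $\eta=x(z\omega)^{-D}\chi(\omega)$ is tame.

Since $b=z$, the sequence $r_{\xi,u}$ is the convolution of $\hat\chi_m$ with the Fourier coefficients of $x(z\omega)^{1-D}x(\omega)$. The latter are summable by (2), so dominated convergence gives condition (i) of Lemma 5. That lemma yields $\chi=0$.

The constants $C_{d+1-l}$ are non-zero because $d\ne0$, and the powers of $j$ are distinct. Hence every $\beta_l$ is zero, which is a contradiction. ∎

### A.5. Proof of Theorem 2

We first show that

$$
E\|\tilde r/\tau-r_{\xi,g}\|_*^2\le C/N. \tag{13}
$$

By the Gaussian fourth-moment formula (Brockwell and Davis [1, Section 7.3]) and the Cauchy–Schwarz inequality,

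$$\operatorname{var}\{\tilde r(j)/\tau\}\le\frac{2}{N-b}\sum_{i\in\mathbb Z}r_{\xi,g}(i)^2\quad\text{for every }j.$$

The bias of $\tilde r(j)/\tau$ has modulus $\min\{1,j/(N-b)\}\,|r_{\xi,g}(j)|$.

In cases (a) and (b), $D<1/4$. By (8), the variance is $O(N^{-1})$ and the bias is $O(N^{2D-1})=O(N^{-1/2})$, uniformly in $j$. This gives (13).

In case (c),

$$x(z\omega)x(\omega)H_g(\omega)\le C\,x(z\omega)^{1-D}|\omega|^{-2d}\le C\qquad(|\omega|\le\pi),$$

so $\sum_i r_{\xi,g}(i)^2\le C$. As $\mu=1$, the squared biases contribute at most $C\sum_j(1+j)^{-2}\min(1,j/N)^2\le C/N$. This again gives (13).

Let $\mathcal E=\|(\tilde\tau/\tau)\,r_{\tilde\xi,\tilde g}-r_{\xi,g}\|_*$. As usual for minimum distance estimators (see Pollard [10]), the triangle inequality gives

$$\mathcal E\le2\|\tilde r/\tau-r_{\xi,g}\|_*+\tilde r(0)/(\tau N).$$

Hence $E\mathcal E\le CN^{-1/2}$. The loss $\|\tilde g-g\|$ is bounded. Part (c) therefore follows from Proposition 2, and part (b) follows from Proposition 1 and Lemma 1(a).

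For (a), fix $\alpha>0$. On the event $\|\tilde g-g\|\ge\alpha$, Proposition 1 applies with $A=2L/\alpha$. By Markov's inequality, for large $m$,

$$
P(\|\tilde g-g\|\ge\alpha)\le\frac{C}{c_A\,\alpha}\,m^{1+2d}\nu^{1-2D}N^{-1/2},
$$

which tends to zero uniformly in $\sigma$ and $g$. Since the loss is bounded and $\alpha$ is arbitrary, $\overline R(\mathcal S)\to0$. ∎
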